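# The Tangent Space Constraint of Extended Dual Systems: Self-Tangent Cones and Two Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pataki's extended dual of a conic linear system over a nice cone $K$ is assembled from constraints of the form

$$u\in K^*,\quad v\in\tan(u,K^*). \tag{T}$$

He asked for which $K$ these can be written using copies of $K^*$ alone. We

- construct nice cones for which this is possible, in every dimension from six on. Every semidefinite cone is a face of such a cone.
- prove that it is impossible for all symmetric cones, and for all cones of dimension at most five other than subspaces. This obstruction concerns (T) itself, not its rescaled variant.
- show that for $K=\mathcal S^n_+$, $n\ge2$, the smallest linear matrix inequality representing $k$ copies of (T) has order exactly $(k+1)n$, and that rescaling cannot lower this. For one constraint, Ramana's order $2n$ is thus optimal.

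## 1 Introduction

**The tangent space constraint** Let $Ax\le_K b$ be a feasible conic linear system with minimal cone $F_{\min}$. Suppose that $K$ is *nice*, that is, $F^*=K^*+F^\perp$ for all its faces $F$. From the facial reduction algorithm of Borwein and Wolkowicz [2], Pataki [9, Theorem 4.1] derived an extended formulation of $F_{\min}^*$, and so a Farkas' lemma that needs no constraint qualification. Apart from linear equations, it involves only the set $T(K^*)$, where

$$T(C)=\{(u,v)\mid u\in C,\ v\in\tan(u,C)\}.$$

This convex cone is not closed unless $C$ is a subspace. To obtain an ordinary conic system, one must represent it by closed cones. For $u\in\mathcal S^n_+$ this is done by a linear matrix inequality (LMI):

$$\tan(u,\mathcal S^n_+)=\left\{w+w^T\ \middle|\ \begin{pmatrix}u&w\\ w^T&\beta I\end{pmatrix}\succeq0\text{ for some }\beta\right\}. \tag{1.1}$$

Fixing $\beta=1$ gives a subset $\tan'(u,\mathcal S^n_+)$ that contains a positive multiple of every tangent vector. This *rescaled variant* leads to Ramana's dual [12].

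**Two questions** Section 6 of [9] asks for which nice cones $T(K^*)$, or a rescaled variant, has an extended formulation in terms of $K^*$. The question is repeated in [10], where the second order cone is singled out. Formula (1.1) is not an example in the literal sense, since it doubles the order of the cone. The same section also asks how compact the representations can be.

**Related Literature** Ramana, Tunçel and Wolkowicz [13] connected Ramana's dual with facial reduction. Pólik and Terlaky [11] built exact duals for symmetric cones from homogeneous cones. Recently Hu [7] gave an exact dual for second order cone programs that uses only Lorentz cones. This is consistent with our obstruction, since an exact dual need not represent all of $T(K^*)$.

Chains of faces were used to bound the size of lifts by Gouveia, Parrilo and Thomas [6]. Fawzi [5], Averkov [1] and Saunderson [15] ruled out lifts over products of small cones by means of neighborliness. We borrow their idea of playing neighborliness against the length of chains. Applied to $\mathcal S^n_+$, it excludes blocks of order less than $n$, but such a bound cannot exclude copies of the cone itself. For that we study how the fibers of a lift escape to infinity. For $T(\mathcal S^n_+)$, chains of faces give the lower bound $n$ on the order of an LMI, and counting dimensions gives about $\sqrt2\,n$. For another exact value of this kind, that of the Euclidean ball, see Li and Shu [8].

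**Results** Call a closed convex cone $C$ *self-tangent* if $T(C)$ has an extended formulation over finitely many copies of $C$. We prove the following.

(1) For each $n\ge2$ there is a dual pair of nice cones in $\mathcal S^{n+1}$, both self-tangent and both having $\mathcal S^n_+$ as a face.

(2) If $C$ is not polyhedral, every extended formulation of $T(C)$ uses a cone of dimension at least six that has a chain of four faces. Hence six is the least dimension of a self-tangent cone other than a subspace. No symmetric cone is self-tangent. In particular, for the unscaled constraint the question of [10] on the second order cone has a negative answer.

(3) For $n\ge2$, the least order of an LMI representing $T(\mathcal S^n_+)^k$ is $(k+1)n$. The lower bound also holds for the rescaled variants.

After the preliminaries, Sections 3, 4 and 5 prove these statements in turn. Section 6 lists what remains open.

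## 2 Preliminaries

**Matrices** Matrices are written in lower case and linear maps in upper case. The range and nullspace are $\mathcal R$ and $\mathcal N$. We write $x^{(i)}$ for the matrix $x$ with row and column $i$ deleted, and $y^{(i)}$ for the vector $y$ with entry $i$ deleted. The remaining indices keep their names.

**Cones** For a closed convex cone $C$ and $u\in C$ we use the formula [9, (2.4)]

$$\tan(u,C)=(C^*\cap u^\perp)^\perp. \tag{2.2}$$

The *height* of $C$ is the largest number of strict inclusions in a chain of nonempty faces. We call $C$ *$k$-neighborly* if it contains an infinite sequence $(u_\alpha)$ such that, for every set $I$ of $k$ indices, some $y\in C^*$ is orthogonal to $u_\alpha$ exactly when $\alpha\in I$. Cones defined by an LMI are nice [3].

**Extended formulations** A set has an *extended formulation over* closed convex cones $Q_1,\dots,Q_r$ if it is a linear image of

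$$(Q_0\times Q_1\times\dots\times Q_r)\cap\mathcal A,$$

where $\mathcal A$ is an affine subspace and $Q_0$ is a euclidean space of free variables.

**Example 2.1. (Polyhedral cones)** A polyhedral cone $C$ that is not a subspace is not self-tangent. Indeed, formulations over $C$ define closed sets, while for $u\in\operatorname{ri}C$ the points $(\epsilon u,u)\in T(C)$ tend to $(0,u)\notin T(C)$.

A nonpolyhedral closed convex cone $C$ has infinitely many distinct tangent spaces. Otherwise, by (2.2), $C^*$ has finitely many exposed faces. The proper ones cover its relative boundary, so one exposing inequality for each of them describes $C^*$ within its span. Then $C^*$ and $C$ are polyhedral.

**Example 2.2. (The semidefinite cone)** We have

$$\tan(u,\mathcal S^n_+)=\{x\mid xu=0\}^\perp=\{w+w^T\mid \text{all columns of } w \text{ lie in }\mathcal R(u)\}. \tag{2.3}$$

So $T(\mathcal S^n_+)$ can be written with $n$ copies of

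$$B_n=\{(u,y)\mid u\in\mathcal S^n_+,\ y\in\mathcal R(u)\}.$$

The cone $\mathcal S^n_+$ has height $n$. The matrices $g_\alpha g_\alpha^T$ with $g_\alpha=(1,\alpha,\dots,\alpha^{n-1})^T$ show that it is $(n-1)$-neighborly.

**Example 2.3. (Symmetric and $p$-order cones)** An irreducible symmetric cone of rank $\rho$ has height $\rho$. For $\rho\ge2$ its Jordan algebra contains $\mathcal S^\rho$ as a subalgebra [4], so by self-duality the cone is $(\rho-1)$-neighborly. The $p$-order cones with $1<p<\infty$ have height at most two.

## 3 Self-Tangent Cones

**The construction** Fix $n\ge2$, and index the matrices in $\mathcal S^{n+1}$ by $0,\dots,n$. For $\gamma>0$ let

$$\boxed{\,C_\gamma=\{x\in\mathcal S^{n+1}_+\mid x^{(0)}\succeq\gamma\,x_{nn}\,e_1e_1^T\},\qquad K_\gamma=C_\gamma^*\,}$$

Scaling the last row and column shows that all $C_\gamma$ are linearly isomorphic, and hence so are all $K_\gamma$. Thus $C_1$ lies in a larger copy $C_{1/2}$ of itself. The formulations below exploit the room between the two.

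**Theorem 3.1.** *The following hold.*

*(1) $C_1$ and $K_1$ are defined by LMIs, so they are nice. Each has a face isomorphic to $\mathcal S^n_+$.*

*(2) $B_n$ is a linear image of $C_1$, and also of $K_1$.*

*(3) $C_1$ is self-tangent.*

*(4) $K_1$ is self-tangent.*

In the proof we identify $\mathcal S^n$ with the matrices whose row $0$ vanishes, and put

$$Gx=x^{(0)}-x_{nn}e_1e_1^T,\qquad\text{so that}\qquad G^*q=q-q_{11}e_ne_n^T.$$

**Proof of (1)** The two LMIs defining $C_\gamma$ are jointly strictly feasible. Hence

$$K_\gamma=\{p+q-\gamma q_{11}e_ne_n^T\mid p\in\mathcal S^{n+1}_+,\ q\in\mathcal S^n_+\}. \tag{3.4}$$

When the leading $2\times2$ block of $s$ is positive semidefinite, let $\sigma(s)=s_{11}-s_{01}^2/s_{00}$, with $0/0=0$. We claim

$$s\in K_\gamma\iff \sigma(s)\text{ is defined and } s+\gamma\sigma(s)e_ne_n^T\succeq0. \tag{3.5}$$

If $s$ is as in (3.4), its leading block shows $q_{11}\le\sigma(s)$, which proves $\Rightarrow$. For $\Leftarrow$, one step of symmetric Gaussian elimination writes $s+\gamma\sigma(s)e_ne_n^T=p+q$, where $q\in\mathcal S^n_+$ and $q_{11}=\sigma(s)$. Here $p\succeq0$ has rank one if $s_{00}>0$, and $p=0$ if $s_{00}=0$.

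By (3.5) and a Schur complement,

$$K_1=\left\{s\ \middle|\ \begin{pmatrix}s+s_{11}e_ne_n^T&s_{01}e_n\\ s_{01}e_n^T&s_{00}\end{pmatrix}\succeq0\right\}.$$

The required faces are $C_1\cap\{x_{nn}=0\}$ and $K_1\cap\{s_{00}=0\}=G^*\mathcal S^n_+$.

**Proof of (2)** Forgetting one diagonal entry maps $\mathcal S^{n+1}_+$ onto $B_n$. Now $C_1\subseteq\mathcal S^{n+1}_+$, and every $x\succeq0$ enters $C_1$ when $x_{11}$ is increased by $x_{nn}$. So forgetting $x_{11}$ maps $C_1$ onto $B_n$. Likewise $\mathcal S^{n+1}_+\subseteq K_1$, and by (3.5), forgetting $s_{nn}$ maps $K_1$ onto $B_n$.

**Proof of (3)** By (2.2) and (3.4),

$$\tan(x,C_1)=\{v\mid v\in\tan(x,\mathcal S^{n+1}_+),\ Gv\in\tan(Gx,\mathcal S^n_+)\}.$$

In view of (2.3) and part (2), it remains to represent the pairs $(x,y)$ with $x\in C_1$ and $y\in\mathcal R(x)$. Consider the system

$$\left.\begin{array}{l}
x\in C_1,\quad x-x'-x''\in C_{1/2},\quad y=y'+y''\\
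x'\succeq0,\quad x'e_1=0,\quad y'\in\mathcal R(x')\\
x''\succeq0,\quad x''e_n=0,\quad y''\in\mathcal R(x'')
\end{array}\right\} \tag{3.6}$$

Each of the last two lines describes a copy of $B_n$, so (3.6) can be written over $C_1$. It implies $x\succeq x'+x''$, hence $y\in\mathcal R(x)$.

For the converse, we first show that every $x\in C_1$ satisfies

$$\mathcal R(x)=(\mathcal R(x)\cap e_1^\perp)+(\mathcal R(x)\cap e_n^\perp). \tag{3.7}$$

This is clear if $x_{nn}=0$. Otherwise $e_1\in\mathcal R(x^{(0)})$, so $\mathcal R(x)$ contains a vector $e_1+\lambda e_0$. That vector lies in $e_n^\perp$ and not in $e_1^\perp$, and (3.7) follows.

Let $x'$ and $x''$ be positive multiples of the projectors onto the two summands in (3.7), so small that $x'+x''\preceq x/2$. Then $\tilde x=x-x'-x''$ satisfies $\tilde x\succeq x/2$ and $\tilde x_{nn}\le x_{nn}$, so $\tilde x\in C_{1/2}$. By (3.7), every $y\in\mathcal R(x)$ splits as required.

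**Proof of (4)** We show that $T(K_1)$ is the projection onto $(s,v)$ of

$$\left.\begin{array}{l}
s=p+G^*q,\quad v=w+w^T+G^*r\\
p\in K_{1/2},\quad (q,r)\in T(\mathcal S^n_+)\\
(p^{(i)},y^{(i)})\in B_n\quad\text{for } i\in\{1,n\}\text{ and all columns } y\text{ of } w
\end{array}\right\} \tag{3.8}$$

By part (2), this system can be written over $K_1$.

Suppose (3.8) holds. Then $s\in K_1$, since $K_{1/2}\subseteq K_1$. Let $x\in C_1\cap s^\perp$. We have $\langle x,p\rangle=\langle Gx,q\rangle=0$, and so $\langle Gx,r\rangle=0$. To get $\langle x,v\rangle=0$, it suffices to prove $xy=0$ for each column $y$ of $w$.

- Let $\sigma(p)>0$. By (3.5), $p-\frac12\sigma(p)e_ne_n^T\in K_1$, which forces $x_{nn}=0$. So the last row of $x$ vanishes and $x^{(n)}p^{(n)}=0$. Hence $xy=0$.
- Let $\sigma(p)=0$. Then $p\succeq0$, and $\mathcal N(p)$ contains a vector $e_1-\lambda e_0$. So $\mathcal N(p)$ is spanned by vectors $a$ with $a_n=0$ or $a_1=0$. If $a_i=0$, then $a^{(i)}\in\mathcal N(p^{(i)})$, so $a\perp y$. Thus $y\in\mathcal R(p)$, and $xp=0$ gives $xy=0$.

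Conversely, let $s\in K_1$. We will write $s=p+G^*q$ with $p,q\succeq0$ so that

$$Z=\{x\mid xp=0,\ (Gx)q=0\}$$

is spanned by $C_1\cap Z=C_1\cap s^\perp$. Then

$$\tan(s,K_1)=Z^\perp=\tan(p,\mathcal S^{n+1}_+)+G^*\tan(q,\mathcal S^n_+),$$

so by (2.3) every tangent vector occurs in (3.8).

- Let $s_{00}>0$. Take $p$ and $q$ from the proof of (3.5), so that $p$ has rank one and $p_{00}>0$. A matrix $x$ with $xp=0$ is determined by its arbitrary block $x^{(0)}$, and it is positive semidefinite if that block is. Also $x^{(0)}=Gx+(Gx)_{nn}e_1e_1^T$. So $G$ maps $Z$ bijectively onto $\{h\mid hq=0\}$, and maps $C_1\cap Z$ onto the positive semidefinite matrices in that space. These span it.
- Let $s_{00}=0$. Then $s=G^*q^0$ with $q^0\succeq0$. Let $h\in\mathcal S^n$ be the projector onto $\mathcal N(q^0)$, and put $\bar x=e_0e_0^T+h+h_{nn}e_1e_1^T$, so that $G\bar x=h$. Let $p$ be $\epsilon$ times the projector onto $\mathcal N(\bar x)\subseteq\mathcal R(q^0)$, and let $q=q^0-p-p_{11}e_ne_n^T$. Then $s=p+G^*q$. If $h_{nn}>0$ then $p_{11}=0$, and if $h_{nn}=0$ then $e_n\in\mathcal R(q^0)$. So for small $\epsilon>0$ we have $q\succeq0$ and $\mathcal R(q)=\mathcal R(q^0)$. Now $\mathcal R(\bar x)=\mathcal N(p)$ and $\mathcal R(G\bar x)=\mathcal N(q)$, so $\bar x$ is interior to $C_1\cap Z$ in $Z$. ■

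The extended dual of a system over copies of $K_1$ is therefore a system over copies of $C_1$, and vice versa. Taking extended duals repeatedly never calls for a new cone.

**Corollary 3.2.** *(1) Let $S=\{x\mid Mx\succeq0\}$, where $M$ maps into $\mathcal S^n$ and $M\bar x\succ0$ for some $\bar x$. Then $S\times K_1$ is nice, and its dual is self-tangent.*

*(2) For every $d\ge6$ there is a pointed, full-dimensional nice cone in $\mathbb R^d$ whose dual is self-tangent.*

**Proof** The operation $T$ commutes with products. So for (1) it suffices to write $T(S^*)$ with copies of $T(\mathcal S^n_+)$. Consider

$$\begin{array}{ll}
u=M^*u^1,\quad v=M^*v^{n+2},&\\
u^i\succeq0,\quad v^{i+1}\in\tan(u^1+\dots+u^i,\mathcal S^n_+)&(i=1,\dots,n+1),\\
M^*(u^i+v^i)=0&(i=2,\dots,n+1).
\end{array}$$

If this holds and $x\in S\cap u^\perp$, then by induction $Mx$ is orthogonal to all $u^i$ and $v^i$. So $(u,v)\in T(S^*)$.

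Conversely, every $u\in S^*$ equals $M^*u^1$ for some $u^1\succeq0$. Apply facial reduction [9, Section 3] to the system $Mx\in\mathcal S^n_+\cap(u^1)^\perp$. In at most $n$ steps, padded with zeros, it yields $u^i,v^i$ as above for which $F=\mathcal S^n_+\cap(u^1+\dots+u^{n+1})^\perp$ is the minimal cone. Then $S\cap u^\perp$ spans $M^{-1}(\operatorname{lin}F)$. So $\tan(u,S^*)=M^*(F^\perp)$, and $v^{n+2}$ ranges over $F^\perp$.

For (2), let $n=2$, so that $\dim K_1=6$, and multiply $K_1$ by $d-6$ copies of $S=\mathbb R_+$. ■

## 4 An Obstruction

**Theorem 4.1.** *Let $C$ be a closed convex cone, and suppose that $T(C)$ has an extended formulation over closed convex cones $Q_1,\dots,Q_r$.*

*(1) If $C$ is not polyhedral, then some $Q_j$ is nonpolyhedral, has dimension at least $6$, and has height at least $3$.*

*(2) If $C$ is $k$-neighborly, $k\ge1$, then some $Q_j$ has height at least $k+2$.*

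**Parallel slices** For a convex set $S$, let $\operatorname{bar}S$ be the cone of linear functionals that are bounded below on $S$. Given a closed convex cone $Q$, a subspace $\Lambda$ and $z\in Q$, put

$$D(z)=Q\cap(z+\Lambda),\qquad H(z)=\{z'\in Q\mid z-\epsilon z'\in Q+\Lambda\text{ for some }\epsilon>0\}.$$

Thus $H(z)$ is the intersection of $Q$ with the smallest face of $Q+\Lambda$ containing $z$. It is a face of $Q$ that contains $z$ and $Q\cap\Lambda$. Moreover,

$$z'\in H(z)\ \Longrightarrow\ H(z')\subseteq H(z)\ \text{ and }\ \operatorname{bar}D(z)\subseteq\operatorname{bar}D(z'). \tag{4.9}$$

For the last inclusion, write $z\in\epsilon z'+z''+\Lambda$ with $z''\in Q$, and note that $z''+\epsilon D(z')\subseteq D(z)$.

For a sequence $(z_\alpha)$ and a finite set $I$ of indices, $z_I$ denotes the average of the $z_\alpha$ with $\alpha\in I$, and $z_\emptyset=0$. Call $Q$ *$k$-stable* if, for every $\Lambda$, every sequence in $Q$ has a subsequence in which

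$$\operatorname{bar}D(z_I)\subseteq\operatorname{bar}D(z_\alpha)\quad\text{for all }\alpha\text{ and all } I\text{ with }|I|=k. \tag{4.10}$$

By (4.9), a $k$-stable cone is $(k+1)$-stable.

**Lemma 4.2.** *(1) If $Q$ is polyhedral or $\dim Q\le5$, then $Q$ is $1$-stable.*

*(2) If $Q$ is pointed and has height at most $k+1$, $k\ge1$, then $Q$ is $k$-stable.*

**Proof of (1)** It suffices to show that $\operatorname{bar}D(z)$ takes finitely many values. By (4.9) it depends only on $H(z)$, which settles the polyhedral case.

Let $\dim Q\le5$. We may assume $\Lambda\subseteq\operatorname{lin}Q$. If $\dim\Lambda\ge3$, then $(Q+\Lambda)/\Lambda$ is a convex cone of dimension at most two. It has finitely many faces, so there are finitely many $H(z)$.

Let $\dim\Lambda\le2$. All $D(z)$ have the recession cone $Q\cap\Lambda$, so all the cones $\operatorname{bar}D(z)$ have the closure $(Q\cap\Lambda)^*$ [14, Corollary 14.2.1]. They also contain $\Lambda^\perp$. Modulo $\Lambda^\perp$ they are convex cones of dimension at most two with a common closure, and there are only finitely many such cones.

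**Proof of (2)** If $Q\cap\Lambda=\{0\}$, all $D(z)$ are bounded and (4.10) is trivial. So assume $H(0)\ne\{0\}$.

For an infinite index set $J$, the faces $H(z_I)$ with finite $I\subseteq J$ form a directed family, which has a largest member $H_J$. Choose $J$ to minimize $\dim H_J$. By (4.9) and minimality, a face $H(z)\subsetneq H_J$ contains $z_\alpha$ for only finitely many $\alpha\in J$.

We can therefore pick $\alpha_1<\alpha_2<\cdots$ in $J$ such that $z_{\alpha_t}\notin H(z_I)$ whenever $I\subseteq\{\alpha_1,\dots,\alpha_{t-1}\}$ and $H(z_I)\ne H_J$. Let $I$ consist of $k$ of these indices. If $H(z_I)\ne H_J$, then adding the elements of $I$ in increasing order gives a chain

$$\{0\}\subsetneq H(0)\subsetneq\dots\subsetneq H(z_I)\subsetneq H_J$$

with $k+2$ strict inclusions. This is impossible. So $H(z_I)=H_J$, and (4.10) follows from (4.9). ■

**Lemma 4.3.** *Suppose $T(C)$ has an extended formulation over $k$-stable cones. Then every sequence $(u_\alpha)$ in $C$ has a subsequence in which*

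$$\tan(u_\alpha,C)\subseteq\tan(u_I,C)\quad\text{for all }\alpha\text{ and all } I\text{ with }|I|=k.$$

**Proof** Write $T(C)=\{(Uz,Vz)\mid z\in Q\cap\mathcal A\}$ with $Q=\prod_jQ_j$. The free factor is polyhedral, so all factors are $k$-stable. Let $N$ be the intersection of $\mathcal N(U)$ with the direction space of $\mathcal A$. Put

$$S_\alpha=\{z\in Q\cap\mathcal A\mid Uz=u_\alpha\},$$

and pick $z_\alpha\in\operatorname{ri}S_\alpha$. Then $S_\alpha=Q\cap(z_\alpha+N)$ and $VS_\alpha=\tan(u_\alpha,C)$.

*Step 1: choosing the slices.* Choose an infinite index set $J$ and a product subspace $\Lambda=\prod_j\Lambda_j$ such that each $S_\alpha$, $\alpha\in J$, is bounded modulo $\Lambda$, and $\dim\Lambda$ is as small as possible. Shrink $J$ so that (4.10) holds in every factor $Q_j$, with the subspace $\Lambda_j$. By minimality, a functional $y_j$ on the $j$th factor satisfies

$$y_j\text{ is bounded on each }S_\alpha,\ \alpha\in J\quad\Longrightarrow\quad y_j\perp\Lambda_j. \tag{4.11}$$

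Let $S'_\alpha=S_\alpha\cap(z_\alpha+\Lambda)$. We claim that for $\alpha\in J$,

$$\text{a linear functional bounded on }S'_\alpha\text{ is bounded on }S_\alpha. \tag{4.12}$$

To see this, translate so that $z_\alpha=0$. Let $O\subseteq S_\alpha$ be a ball in $\operatorname{lin}S_\alpha$ centered at $0$. As $S_\alpha$ is bounded modulo $\Lambda$, there is $\epsilon\in(0,1]$ such that each $z\in S_\alpha$ has some $o\in O$ with $\epsilon z+o\in\Lambda$. Then $(\epsilon z+o)/2\in S'_\alpha$, and (4.12) follows.

*Step 2: $\tan(u_\alpha,C)\subseteq V(N\cap\Lambda)$ for $\alpha\in J$.* Let $f$ be a functional vanishing on $V(N\cap\Lambda)$. Then $f\circ V$ is constant on $S'_\alpha$. By (4.12), $f$ is bounded on the subspace $VS_\alpha=\tan(u_\alpha,C)$, so it vanishes there.

*Step 3: $V(N\cap\Lambda)\subseteq\tan(u_I,C)$ for $I\subseteq J$, $|I|=k$.* The slice $D=Q\cap(z_I+\Lambda)$ is a product of slices $D_j$ of the factors.

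Each $D_j$ has dimension $\dim\Lambda_j$. Otherwise some nonzero $y_j\in\Lambda_j$ is constant on $D_j$. By (4.10) it is bounded on every $S'_\alpha$, which contradicts (4.11) and (4.12).

Next, $z_I+(N\cap\Lambda)$ meets $\operatorname{ri}D$. Otherwise separation gives a nonzero $y\in\Lambda$ that is orthogonal to $N\cap\Lambda$ and bounded below on $D$. Each component $y_j$ is then bounded below on $D_j$, and by (4.10) on every $S'_\alpha$. The sum of the components is constant on $S'_\alpha$, so each of them is bounded there. This again contradicts (4.11) and (4.12).

Let $z'$ be a point of $\operatorname{ri}D$ in $z_I+(N\cap\Lambda)$. For all small $\delta\in N\cap\Lambda$ we have $z'+\delta\in Q\cap\mathcal A$ and $U(z'+\delta)=u_I$. So $V(z'+\delta)\in\tan(u_I,C)$, which proves Step 3 and the lemma. ■

**Proof of Theorem 4.1** Moving lineality spaces into the free factor, we may assume that $Q_1,\dots,Q_r$ are pointed.

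If (1) fails, all factors are $1$-stable by Lemma 4.2. By Example 2.1 there is a sequence in $C$ with pairwise distinct tangent spaces. This contradicts Lemma 4.3 with $k=1$.

If (2) fails, all factors are $k$-stable. Take a $k$-neighborly sequence. For $\alpha\notin I$, (2.2) gives $u_\alpha\in\tan(u_\alpha,C)\setminus\tan(u_I,C)$, which contradicts Lemma 4.3. ■

**Corollary 4.4.** *(1) A self-tangent cone of dimension at most five is a subspace.*

*(2) No nonzero symmetric cone is self-tangent.*

*(3) If $C$ is not polyhedral, then $T(C)$ has no extended formulation over any finite collection of polyhedral, $p$-order, exponential and three-dimensional power cones.*

**Proof** Parts (1) and (3) follow from Theorem 4.1(1) and Examples 2.1 and 2.3. For (2), let $\rho$ be the largest rank of an irreducible factor. If $\rho=1$, the cone is polyhedral. Otherwise it is $(\rho-1)$-neighborly, while its copies split into factors of height at most $\rho$. So Theorem 4.1(2) applies. ■

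By Corollary 3.2(2), the bound in (1) is sharp, even among duals of nice cones.

## 5 The Smallest LMI for the Semidefinite Case

Call a set $E\subseteq T(\mathcal S^n_+)^k$ *full* if, for all $u^1,\dots,u^k\succeq0$, its fiber over $(u^1,\dots,u^k)$ has affine hull $\prod_i\tan(u^i,\mathcal S^n_+)$. The set $T(\mathcal S^n_+)^k$ is full. It stays full when $\tan$ is replaced by any subset $\tan'$ containing a positive multiple of every tangent vector. Several LMIs are counted as one block diagonal LMI, and linear equations are free.

**Theorem 5.1.** *Let $n\ge2$ and $k\ge1$.*

*(1) $T(\mathcal S^n_+)^k$ has an extended formulation over $\mathcal S^{(k+1)n}_+$.*

*(2) If a full set has an extended formulation over a single cone $\mathcal S^N_+$, then $N\ge(k+1)n$.*

**Proof of (1)** The constraints can share the block $\beta I$ of (1.1). Let $w$ be the $kn\times n$ matrix with blocks $w^1,\dots,w^k$, and impose

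$$v^i=w^i+(w^i)^T,\qquad\begin{pmatrix}u^1\oplus\dots\oplus u^k&w\\ w^T&\beta I\end{pmatrix}\succeq0.$$

**Proof of (2)** After eliminating equations, write the full set as $E=\{P(z)\mid M(z)\succeq0\}$. Here $P$ and $M$ are affine, with linear parts $P_0$ and $M_0$.

For a tuple $R=(R_1,\dots,R_k)$ of subspaces of $\mathbb R^n$, let $E_R$ be the face of $E$ on which $\mathcal R(u^i)\subseteq R_i$ for all $i$. It contains $0$, and by fullness its span is

$$V_R=\{(u^i,v^i)_{i=1}^k\mid \mathcal R(u^i)\subseteq R_i,\ a^Tv^ia=0\text{ for all }a\perp R_i\}.$$

Let $\phi(R)\subseteq\mathbb R^N$ be the largest range of a matrix $M(z)\succeq0$ with $P(z)\in E_R$. It exists by convexity. For a subspace $W\subseteq\mathbb R^N$ let

$$\psi(W)=\{P_0z\mid\mathcal R(M_0z)\subseteq W\}.$$

We have

$$\psi(\phi(R))=V_R. \tag{5.13}$$

The inclusion $\supseteq$ follows by taking differences of feasible points. For $\subseteq$, let $\bar z$ attain $\phi(R)$, and let $\mathcal R(M_0z)\subseteq\phi(R)$. The points $\bar z\pm\epsilon z$ are feasible for small $\epsilon$. Their images lie in the face $E_R$, so $P_0z\in V_R$.

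By (5.13), $\phi$ is strictly increasing and $\psi(\{0\})=\{0\}$. Counting entries of symmetric matrices gives

$$\dim\psi(W)\le\dim\psi(H)+\dim W\quad\text{for every hyperplane } H\text{ of } W. \tag{5.14}$$

We now build a chain of tuples with $kn$ steps. Raise $R_1$ from $\{0\}$ to $\mathbb R^n$ one dimension at a time, then raise $R_2$, and so on. While $R_i=X$ is being raised, abbreviate the current $\phi(R)$ and $V_R$ by $\phi(X)$ and $V_X$.

The function $\dim\phi(X)$ is semialgebraic and integer valued, so it is locally constant on a dense open subset of each Grassmannian. The projections from the flag manifold to the Grassmannians are open maps. So we can choose the chain with all its members in these dense open sets.

*Case 1: some step from $X$ to $X+\mathbb Rx$, with $\dim X\le n-2$, raises $\dim\phi$ by exactly one.* Let $\ell$ be the tuple with $\mathbb Rx$ in the current position and $\{0\}$ elsewhere, and let $W=\phi(\ell)$. In that position, $V_\ell$ consists of the pairs $(\lambda xx^T,\ xy^T+yx^T)$. So $\dim V_\ell=n+1$.

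Since $\dim X\le n-2$, there is a subspace $X'\supset X$ with $\dim X'=\dim X+1$ and $x\notin X'$. Put $H=W\cap\phi(X')$. As $V_\ell\not\subseteq V_{X'}$, (5.13) gives $H\ne W$.

Let $Y$ be a hyperplane of $X'$ close to $X$. By local constancy, $\phi(Y)$ is a hyperplane of $\phi(Y+\mathbb Rx)$, and the latter space contains $W$. So $W\cap\phi(Y)$ has codimension at most one in $W$. It is contained in $H$, hence equal to $H$. Thus $H$ is a hyperplane of $W$, and

$$\psi(H)\subseteq V_\ell\cap V_Y\quad\text{for all such }Y.$$

Since $x\notin Y$, a pair $(\lambda xx^T,\ xy^T+yx^T)$ lies in $V_Y$ only if $\lambda=0$ and $y\in Y$. These subspaces $Y$ intersect in $\{0\}$, so $\psi(H)=\{0\}$. Now (5.14) gives $\dim W\ge n+1$. A maximal chain of tuples starting at $\ell$ has $kn-1$ steps, so

$$N\ge(n+1)+(kn-1)=(k+1)n.$$

*Case 2: there is no such step.* In each position, the first $n-1$ steps raise $\dim\phi$ by at least two. So $N\ge k(2n-1)$, which is at least $(k+1)n$ when $k\ge2$.

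It remains to exclude $k=1$, $N=2n-1$. In that case $\phi(\{0\})=\{0\}$, and the line $\ell$ in the chain has $\dim\phi(\ell)=2$. By (5.14), $n+1=\dim V_\ell\le3$. So $n=2$ and $N=3$.

Since $\dim E=6$ and $\mathcal N(M_0)\subseteq\mathcal N(P_0)$, the map $M$ is onto $\mathcal S^3$. For any other line $\ell'$ we have $\dim\phi(\ell')\ge2$, so there is a nonzero $g\in\phi(\ell)\cap\phi(\ell')$. Choose $z$ with $M(z)=gg^T$, and a feasible $z_0$ with $P(z_0)=0$. Then $M(z_0)=0$, and (5.13) gives

$$P(z)=P_0(z-z_0)\in V_\ell\cap V_{\ell'}.$$

So the $u$-part of $P(z)$ is zero. This forces $g\in\phi(\{0\})=\{0\}$, a contradiction. ■

**Remark 5.2.** The order $2n$ in (1.1) is therefore optimal, with $\beta$ free or fixed. The $L$ nontrivial tangent space constraints of Ramana's system, written as (RAM) in [9], have total order $2nL$. The optimum for these constraints is $(L+1)n$. The lower bound concerns representations of the conic constraints. It says nothing about exact duals built on other principles.

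## 6 Remaining Questions

We have determined the dimensions in which self-tangent cones exist, but we have not classified these cones. Two questions suggest themselves.

(1) Is any nonzero homogeneous cone self-tangent? Corollary 4.4 excludes the symmetric ones and those of dimension at most five.

(2) Is every nice semialgebraic cone a direct factor of a nice cone with a self-tangent dual? Corollary 3.2 proves this for cones defined by a strictly feasible LMI.

## References

[1] G. AVERKOV. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3:128–151, 2019.

[2] J.M. BORWEIN and H. WOLKOWICZ. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83:495–530, 1981.

[3] C.B. CHUA and L. TUNÇEL. Invariance and efficiency of convex representations. *Math. Programming*, 111:113–140, 2008.

[4] J. FARAUT and A. KORÁNYI. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

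[5] H. FAWZI. On representing the positive semidefinite cone using the second-order cone. *Math. Programming*, 175:109–118, 2019.

[6] J. GOUVEIA, P.A. PARRILO, and R.R. THOMAS. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[7] H. HU. An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757, 2026.

[8] G. LI and K. SHU. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

[9] G. PATAKI. A simple derivation of a facial reduction algorithm and extended dual systems. Manuscript, University of North Carolina at Chapel Hill.

[10] G. PATAKI. Strong duality in conic linear programming: facial reduction and extended duals. arXiv:1301.7717, 2013.

[11] I. PÓLIK and T. TERLAKY. Exact duality for optimization over symmetric cones. Technical report, McMaster University, 2007.

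[12] M.V. RAMANA. An exact duality theory for semidefinite programming and its complexity implications. *Math. Programming*, 77:129–162, 1997.

[13] M.V. RAMANA, L. TUNÇEL, and H. WOLKOWICZ. Strong duality for semidefinite programming. *SIAM J. Optim.*, 7:641–662, 1997.

[14] R.T. ROCKAFELLAR. *Convex Analysis*. Princeton University Press, 1970.

[15] J. SAUNDERSON. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 30:1033–1047, 2020.
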